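# Optimal Frame Sampling with Bounded Irregularities: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Video analysis systems often inspect one frame per period $t$, so an attacker can hide content between the inspected frames. Li and Wang proposed randomizing the sampling times while keeping every sample in its own period and every gap within $t_p$ of $t$. We ask how much video can be hidden from the best such sampler with even odds. As $t_p/t\to0$, the answer is $(1/4+o(1))\,t^2/t_p$. More generally, among samplers of constant density, the optimal worst-case probability of detecting a duration $M$ is $(1+o(1))\sqrt{t_pM}/t$ throughout $t_p\ll M\le t^2/(4t_p)$. If also $M\ll t^2/t_p$, the best nonconstant density gains a factor of exactly $\sqrt2$. The samplers are explicit, and their analysis rests on a sharp space-time isoperimetric inequality for a persistent random walk.

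## 1 Introduction

Running a neural network on every frame of a video is expensive, and many systems look only at an evenly spaced subset. This makes them predictable. Hosseini et al. (2017) controlled the output of a commercial service by replacing the frames it inspected, and they analyzed unconstrained random subsampling as a defense. Cao et al. (2025) showed that video language models overlook harmful clips placed between their samples.

Li and Wang (2020) studied randomization that keeps the sampling almost regular. Each period of length $t$ contains one sample, and consecutive samples are between $t-t_p$ and $t+t_p$ apart. Their algorithm, jittering with reflection, moves the position within the period by a reflected random walk. They proved that the probability of missing an inserted set decays exponentially in its duration. This does not say how long an insertion must be before detection becomes likely, or what the two regularity constraints cost.

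We answer these questions with sharp constants. Against every sampler, an attacker can hide a duration of $t^2/(4t_p)$ with probability at least one half. Against our sampler, called jittering with momentum, asymptotically nothing longer can be hidden, however it is arranged and however long the video is. Jittering with reflection allows a duration of order at least $t^3/t_p^2$. We also find the optimal detection probability for shorter insertions. Constant sampling density, which Li and Wang regard as the most robust choice, is optimal at even odds but loses a factor of $\sqrt2$ for short insertions.

The closest mathematical work concerns searchers of bounded speed. In patrolling games (Alpern et al., 2011), solved on the line by Papadaki et al. (2016), the attacker occupies one location for a given time. Our upper bounds use their device of mutually exclusive attacks. In the hunter and rabbit game (Adler et al., 2003; Babichenko et al., 2014), the target occupies one location at each time. Our attacker may choose any space-time set of a given size, and we know of no earlier sharp result for this game.

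Two ingredients of the sampler come from elsewhere. Using momentum to avoid diffusive behavior follows Diaconis et al. (2000). Our reversal rule is a discrete, two-sided analogue of the damping $1/x$ that Castro and Cox (2001) used to extinguish waves in finite time; see also Freitas et al. (2020). No result of these papers is needed in the proofs.

Throughout, the attacker knows the algorithm but not its random seed, and an insertion counts as detected once one of its frames is sampled. Whether a classifier then recognizes that frame is a separate problem.

Section 2 states and proves the results in continuous time, and Section 3 transfers them to integer timestamps. Section 4 gives an example and the comparison with jittering with reflection. Section 5 concludes.

## 2 The continuous version

We first define the problem and exhibit the attacks. We then construct the sampler and prove that these attacks are asymptotically the best ones. We use $t$ as the unit of time and write $\varepsilon=t_p/t\in(0,1)$, so that a duration $M$ has measure $m=M/t$.

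### 2.1 Uniformity and randomness properties

A *sampler* is a random sequence $A=\{a_0,a_1,\dots\}$, with $a_i=i+X_i$, that has the uniformity properties of Li and Wang:

- **U1.** $|X_{i+1}-X_i|\le\varepsilon$ for all $i$.
- **U2.** $X_i\in[0,1]$ for all $i$.

As in their security proof and their algorithm, the periods in U2 are fixed in advance. Their randomness properties concern the density $\mathrm p(r\in A)$ of samples at time $r$:

- **R1.** The density is finite and bounded below by a positive constant.
- **R2.** Conditioning on the samples before time $r$ changes $\mathrm p(r+q\in A)$ by an amount that tends to $0$ as $q\to\infty$, uniformly in $r$ and in the conditioning.

A sampler is *unbiased* if every $X_i$ is uniform on $[0,1]$. Define

$$H(m)=\sup_A\ \inf_S\ \mathrm P(A\cap S\ne\emptyset),$$

where $A$ ranges over samplers and $S$ over Borel subsets of $[0,\infty)$ of measure $m$. Define $H_0(m)$ in the same way using only unbiased samplers. The amount that can be hidden with even odds is

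$$m^*=\sup\{m:H(m)\le 1/2\}.$$

Our upper bounds do not use R1 or R2, and all our samplers satisfy both. The results therefore hold whether or not these two properties are required.

### 2.2 Security statement and proof of the upper bounds

**Theorem 1.**

(a) *For $0<m\le1/(4\varepsilon)$ and every integer $R\ge2$,*

$$\Big(1-\frac2R\Big)\sqrt{\varepsilon m}-6R^2\varepsilon\ \le\ H_0(m)\ \le\ \sqrt{\varepsilon m}.$$

*The lower bound is achieved by a sampler depending only on $\varepsilon$ and $R$.*

(b) *As $\varepsilon\to0$, we have $1/4\le\varepsilon m^*\le1/4+O(\varepsilon^{1/3})$.*

(c) *If $m/\varepsilon\to\infty$ and $\varepsilon m\to0$, then $H(m)=(1+o(1))\sqrt{2\varepsilon m}$.*

Taking $R$ of order $(m/\varepsilon)^{1/6}$ in (a) gives $H_0(m)=(1-O((\varepsilon/m)^{1/6}))\sqrt{\varepsilon m}$. The single choice $R=\lceil\varepsilon^{-1/6}\rceil$ is asymptotically optimal among unbiased samplers for all $1\le m\le1/(4\varepsilon)$ at once.

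*Proof of the upper bounds on $H_0$ and $H$.* Fix an integer $i_0\ge1/\varepsilon$. For a proper subinterval $I$ of $[0,1]$, let

$$S_I=\big\{i+x:\ i\ge0,\ 0<x<1,\ \operatorname{dist}(x,[0,1]\setminus I)>\varepsilon|i-i_0|\big\}.$$

By U1, a sampler can meet $S_I$ only if $X_{i_0}\in I$.

Put $\eta=\sqrt{\varepsilon m}\le1/2$. If $I$ has length $\eta$ and contains $0$ or $1$, then $S_I$ is a triangle in the $(i,x)$ plane, of measure

$$\sum_{j\in\mathbb Z}(\eta-\varepsilon|j|)_+\ \ge\ \eta^2/\varepsilon=m.$$

The inequality holds because the sum is the linear interpolation of $\eta^2/\varepsilon$ between multiples of $\varepsilon$. An unbiased sampler meets this set with probability at most $\eta$. Passing to a subset of measure $m$ gives $H_0(m)\le\eta$.

If $I$ is an interior interval of length $\sqrt2\eta$, then $S_I$ is a diamond of measure $\sum_j(\sqrt2\eta-2\varepsilon|j|)_+\ge m$. Pack $[0,1]$ with two intervals of the first kind and as many of the second kind as fit, all disjoint. The attacker chooses the one least likely to contain $X_{i_0}$. Hence

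$$H(m)\le\Big(2+\Big\lfloor\frac{1-2\eta}{\sqrt2\,\eta}\Big\rfloor\Big)^{-1}.\tag{1}$$

This gives $\varepsilon m^*\ge1/4$ and the upper bound in (c). ∎

The matching bounds are proved in Section 2.5.

### 2.3 Jittering with momentum

Fix an integer $N\ge2$ and put $n=2N-2$. For a *height* $y\in\{1,\dots,2N-1\}$, let

$$d(y)=\min(y,2N-y).$$

The walk $Y_i$ takes steps $\pm1$. On arriving at height $y$, it reverses direction with probability $1/(d(y)+1)$ if $d(y)\ge2$, and with probability $1$ if $d(y)=1$.

A *site* is a pair $(i,y)$ with $i+y$ even. An *edge* goes from a site $(i,y)$ to a site $(i+1,y\pm1)$, called its *head*. Its *level* is the larger of its two heights. Between consecutive times there is exactly one edge at each of the $n$ levels $2,\dots,2N-1$.

A reversal keeps the level, whereas passing through height $y$ exchanges levels $y$ and $y+1$. The transition matrices on levels are therefore symmetric and preserve the uniform distribution. We may thus define the walk for all $i\in\mathbb Z$ so that *each edge is used with probability $1/n$*.

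Write $\|x\|=\operatorname{dist}(x,2\mathbb Z)$ for the map that folds the line onto $[0,1]$.

> **Algorithm 1: Jittering with momentum (continuous version)**
>
> **Input:** $\varepsilon\in(0,1)$ and an integer $R\ge2$.
>
> **Output:** Sampling times $a_0,a_1,\dots$
>
> 1. Let $n=2N-2$ be the least even integer with $n\ge(1+2/R)/\varepsilon$.
> 2. Choose one of the $n$ edges from time $0$ to time $1$ uniformly, and run the walk $Y$.
> 3. Independently draw $W_0,V_0,V_1,\dots$ from $\mathrm{Unif}([-1,1])$. Set $W_{i+1}=W_i+V_{\lfloor i/R\rfloor}/R$ and $Z_i=2\|W_i\|-1$.
> 4. Output $a_i=i+\|(Y_i-1+Z_i)/n\|$.

**Theorem 2.** *Algorithm 1 is unbiased and satisfies U1, U2, R1 and R2.*

*Proof.* Folding gives U2. It is also $1$-Lipschitz, so $|X_{i+1}-X_i|\le(1+2/R)/n\le\varepsilon$.

Each $Z_i$ is uniform on $[-1,1]$. Given that the walk is at $(i,y)$, the sample $a_i$ is therefore uniform on the *cell*

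$$i+\big([0,1]\cap[(y-2)/n,\ y/n]\big).$$

The cells at time $i$ tile $[i,i+1]$. The length of each is the probability of its site, namely $1/n$ if $d(y)=1$ and $2/n$ otherwise. So the sampler is unbiased and satisfies R1.

Suppose $i'\ge i+2R$. Then $W_{i'}$ contains $V_{\lceil i/R\rceil}$ with coefficient one, and this variable does not occur in $W_0,\dots,W_i$. Hence $Z_{i'}$ is uniform and independent of $Z_0,\dots,Z_i$.

The level of the walk, observed every second step, is a finite irreducible aperiodic Markov chain with uniform stationary law. It follows that the conditional density of $X_{i'}$, given the history of $(Y,Z)$ up to time $i$, tends uniformly to $1$ as $i'-i\to\infty$. This proves R2. ∎

### 2.4 An isoperimetric inequality for the walk

For a finite set $D$ of sites, put $k(D)=n\,\mathrm P(\text{the walk visits }D)$. Define

$$\Phi(h)=\int_0^h\max\Big(2x,\frac{x}{1-x}\Big)\,\mathrm dx\qquad(0\le h<1),$$

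and $\Phi(h)=\infty$ for $h\ge1$. Thus $\Phi(h)=h^2$ for $h\le1/2$.

**Theorem 3.** *Let $D$ be a finite set of sites and let $k=k(D)$.*

(a) *We have $|D|\le2N^2\,\Phi\big(\frac{k+3}{2N}\big)$. In particular, $|D|\le(k+3)^2/2$ whenever $k+3\le N$.*

(b) *Let $w\ge2$. If $d(y)\ge w+1$ at every site of $D$ and $k<2w$, then $|D|\le(k+2)^2/(4-2k/w)$.*

For comparison, let $(i_0,j)$ be a site with $j\le n$. The triangle of sites with $y+|i-i_0|\le j$ has $k=j$ and contains $j(j+1)/2$ sites.

The proof repeatedly removes sites from the future boundary of $D$. The main point is that some part of this boundary always contributes enough hitting probability per site.

*Proof.* Assume that $D$ is nonempty.

**Step 1: The future boundary.** Let

$$T(y)=\max_{(i,x)\in D}\big(i-|x-y|\big).$$

Then $T(y)\equiv y\pmod 2$ and $|T(y)-T(y-1)|=1$. The sites $(T(y),y)$ are thus joined by one edge $e_\ell$ at each level $\ell$. These edges split into maximal directed paths, called *runs*, each ascending or descending in height.

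Every run ends at a local maximum of $T$, and the site there belongs to $D$. Otherwise, moving one unit toward a maximizing $x$ would increase $T$.

Along the walk, $i-T(Y_i)$ increases by $0$ or $2$ at each step. So the walk leaves the region $\{i\le T(y)\}$, which contains $D$, exactly once. It leaves by one of $n$ exit edges $\bar e_\ell$, where $\bar e_\ell$ has level $\ell$ and starts at the head of $e_\ell$. Define

$$\sigma_\ell=\mathrm P(\text{no visit to }D\mid\bar e_\ell\text{ is used}),$$

$$c_\ell=\mathrm P(\text{no visit to }D\text{ before the head of }e_\ell\mid e_\ell\text{ is used}).$$

Then $\sum_\ell(1-\sigma_\ell)=k$.

Call $\ell$ *marked* if the head of $e_\ell$ is in $D$, in which case $\sigma_\ell=0$. Cut each run after every marked level. This partitions the levels into *blocks*, each having exactly one marked level, its last. By the heads of a block we mean the heads of its edges $e_\ell$.

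For a block $B$, let $c_B$ be the value of $c_\ell$ at its marked level. Let $p_B$ and $b_B$ be the sums of $\sigma_\ell$ and of $1-\sigma_\ell$ over its unmarked levels. The block has $1+b_B+p_B$ levels, and

$$\sum_B(1+b_B)=k,\qquad\sum_Bp_B=n-k.\tag{2}$$

In particular, there are at most $k$ blocks.

A *tail* consists of the last $L\ge1$ blocks of a run. Let $F\subset D$ be its $L$ marked heads. After visiting $F$, the walk can only follow the run or leave the region. So a walk whose first visit to $D$ is in $F$ never visits $D\setminus F$. Counting only first visits made along the run gives

$$k(D)-k(D\setminus F)\ \ge\sum_{B\text{ in the tail}}c_B.\tag{3}$$

**Step 2: One block.** Let $\ell$ be unmarked, with head at height $y$, and let $\ell'$ be the next level of its run. Then $d(y)\ge2$. Put $\rho=1/(d(y)+1)$. Let $\chi$ be the probability of no earlier visit to $D$, given that the walk enters this head by its other incoming edge. All edges have equal probability, so

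$$c_{\ell'}=(1-\rho)c_\ell+\rho\chi,\qquad\sigma_\ell=\rho c_\ell+(1-\rho)\chi.$$

Eliminating $\chi$ yields

$$c_{\ell'}=\Big(1-\frac1{d(y)}\Big)c_\ell+\frac{\sigma_\ell}{d(y)}.$$

The reflection $y\mapsto2N-y$ preserves the walk, so it suffices to describe descending blocks. Let $B$ have heads at heights $v,v-1,\dots,z$. The head at height $y$ belongs to level $y+1$. Iterating the recurrence and dropping its nonnegative initial term gives

$$c_B\ge\sum_{y=z+1}^{v}\sigma_{y+1}G(y),\qquad G(y)=\frac1{d(y)}\prod_{z<x<y}\Big(1-\frac1{d(x)}\Big).\tag{4}$$

The product telescopes:

$$G(y)=\begin{cases}z/(y(y-1)),&z<y\le N,\\ z/(N(N-1)),&z<N\le y,\\ 1/(2N-z-1),&N\le z<y.\end{cases}$$

Thus $G$ is nonincreasing. Since $0\le\sigma_\ell\le1$, the sum in (4) is smallest when the mass $p_B$ sits at the greatest heights. Put $r=z+b_B=v-p_B$. For $z<N$ we obtain

$$c_B\ \ge\ \int_r^vG(\lceil x\rceil)\,\mathrm dx\ \ge\ z\int_r^v\frac{\mathrm dx}{\min(x,N)^2}.\tag{5}$$

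For the second inequality, $G(y)$ is at least the average of $z/\min(x,N)^2$ over $[y-1,y]$, and hence over any final subinterval of it.

**Step 3: A tail that can be removed.** For (a) we may assume $k+3<2N$. Put

$$\kappa=\min\Big(\frac1{k+2},\ \frac2{k+2}-\frac1N\Big)>0.$$

We claim that some tail, with $L$ blocks, satisfies $\sum c_B\ge\kappa L$.

Suppose not, and put $q_B=c_B+\kappa b_B$. Then

$$\sum q_B<\kappa\sum(1+b_B)\tag{6}$$

over every nonempty union of tails of distinct runs.

The tail starting with the descending block of Step 2 has at most $z$ blocks. Hence $c_B<\kappa z$, and so $q_B\ge rc_B/z$.

Call a block *central* if it has heads both strictly above and strictly below $N$. Such a block contains levels $N$ and $N+1$, so there is at most one. Every other block satisfies

$$p_B\le q_B\max\{d(y):y\text{ is the height of a head of }B\}.\tag{7}$$

Indeed, if $z<N$ and $v\le N$, then (5) gives $q_B\ge r(1/r-1/v)=p_B/v$. If $z\ge N$, then (4) gives $q_B\ge p_B/d(z)$.

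If there is a central block, reflect $D$ if necessary so that it descends. If its value of $r$ is at least $N$, then (5) gives $q_B\ge rp_B/N^2\ge p_B/N$.

*Case 1: there is no central block with $r<N$.* Now $p_B\le Nq_B$ for all blocks. By (2) and (6), $n-k<N\kappa k$. Therefore $2N<(k+2)(1+N\kappa)$, contrary to the choice of $\kappa$.

*Case 2: the central block $B$ has $r<N$.* Put

$$u=2N-v,\qquad\alpha=u/N^2,\qquad\beta=1/u.$$

Since $u,z<N$, we have $\alpha\le\beta$ and $\alpha z\le1$. By (5),

$$q_B\ge r\Big(\frac1r-\frac1N+\frac{v-N}{N^2}\Big)=1-\alpha r.$$

Let $K_1$ and $Q_1$ be the sums of $1+b$ and of $q$ over $B$ and all blocks below it. Let $K_2$ and $Q_2$ be the same sums over the blocks above $B$. Thus $K_1+K_2=k$.

The blocks below $B$ occupy the $z-1$ levels $2,\dots,z$, and their heads have $d\le z$. If $\bar p$ is the sum of their values of $p$, then $K_1=r-\bar p$. So (7) gives

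$$Q_1\ge\bar p/z+1-\alpha r\ge1-\alpha K_1.$$

The blocks above $B$ occupy the $u-2$ levels $v+2,\dots,2N-1$, and their heads have $d\le u$. So (7) gives $u-2-K_2\le uQ_2$, that is,

$$Q_2\ge1-\beta(K_2+2).$$

Because $B$ descends, it forms a union of tails together with the blocks below it. Hence $\Delta=\kappa K_1-Q_1$ is positive by (6). Applying (6) to all blocks gives $Q_2<\kappa K_2+\Delta$. Consequently

$$(\kappa+\alpha)K_1\ge1+\Delta,\qquad(\kappa+\beta)(K_2+2)>1-\Delta.$$

Using $\alpha\le\beta$ and $\alpha\beta=N^{-2}$, we get

$$k+2>\frac1{\kappa+\alpha}+\frac1{\kappa+\beta}=\frac{2\kappa+s}{\kappa^2+\kappa s+N^{-2}},\qquad s=\alpha+\beta\ge\frac2N.$$

The last fraction is monotone in $s$. It equals $2/(\kappa+1/N)$ at $s=2/N$ and tends to $1/\kappa$ as $s\to\infty$. Both values are at least $k+2$ by the choice of $\kappa$. This contradiction proves the claim.

**Step 4: Proof of (a).** Let $\Psi(x)=2N^2\Phi(x/(2N))$. Its derivative on $[0,2N)$ is

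$$\Psi'(x)=\max\Big(x,\frac{Nx}{2N-x}\Big),$$

which is increasing and equals $1/\kappa$ at $x=k+2$. Remove the set $F$ given by Step 3. Since $L\le k$, we have $\kappa L\le1$. By (3),

$$\Psi(k+3)-\Psi\big(k(D\setminus F)+3\big)\ \ge\ \Psi(k+3)-\Psi(k+3-\kappa L)\ \ge\ L.$$

Induction on $|D|$ proves (a).

**Step 5: Proof of (b).** Here the top run descends from height $2N-1$. Its first block has $v=2N-2$ and $d(z)\ge w+1$. In (4) we therefore have $G(y)\le G(z+1)\le1/w$, and

$$\sum_{y=z+1}^vG(y)=1-\prod_{x=z+1}^{v}\Big(1-\frac1{d(x)}\Big)\ge1-\prod_{j=2}^{\lceil w\rceil}\Big(1-\frac1j\Big)\ge1-\frac1w.$$

Thus this block has $c_B\ge1-(1+b_B)/w$. The same holds for the first block of the bottom run, which ascends and so is a different run. By (2),

$$\sum_Bc_B\ge\theta,\qquad\text{where }\theta=2-k/w>0.$$

There are at most $k$ blocks, so some whole run with $L$ blocks has $\sum c_B\ge\theta L/k$. Remove its marked heads. Since $\theta L/k\le2$, inequality (3) shows that $(k+2)^2$ decreases by at least $2\theta L$.

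Removal does not increase $k$, so the argument can be repeated with the same $\theta$ until the set is empty. This gives $2\theta|D|\le(k+2)^2$. ∎

### 2.5 Proof of the lower bounds

An inserted set may cover only a small part of each cell. We first reduce it to a set of sites, and then apply Theorem 3.

Let $S$ be a bounded Borel set of measure $m$, and let $h$ be the probability that Algorithm 1 meets it. For each site, let $g$ be the fraction of its cell covered by $S$, with $g=0$ at negative times. Cells have length at most $2/n$, so $\sum g\ge nm/2$. Put

$$g_i=g(i,Y_i),\qquad\Gamma_i=\exp\Big(-\frac1{2R}\sum_{j\ge i}g_j\Big).$$

Condition on the walk, and choose a residue class modulo $2R$ on which the sum of the $g_i$ is largest. By the proof of Theorem 2, the $Z_i$ in this class are independent. The corresponding samples all miss $S$ with probability $\prod(1-g_i)\le\Gamma_0$. Hence $h\ge1-\mathrm E\Gamma_0$.

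Since $\Gamma_{i+1}-\Gamma_i\ge g_i\Gamma_i/(2R)$, summation gives $\sum_i\mathrm E[g_i\Gamma_i]\le2Rh$. For an edge $e$ with head at time $i$, put $f(e)=\mathrm E[\Gamma_i\mid e\text{ is used}]$. The last inequality becomes

$$\sum_e g(\text{head of }e)\,f(e)\le2Rnh.$$

Let $D$ be the set of sites with $g>0$ all of whose incoming edges have $f\le1/R$. The sum of $g$ over the remaining sites is at most $2R^2nh$. So $|D|\ge nm/2-2R^2nh$.

The Markov property at the first visit to $D$ gives $1-\mathrm E\Gamma_0\ge(1-1/R)k(D)/n$. Writing $h'=Rh/(R-1)$, we have shown that

$$m\le\frac{2|D|}n+4R^2h,\qquad k(D)\le nh'.\tag{8}$$

The choice of $n$ ensures $1/n\le\varepsilon$ and $4\varepsilon N^2/n\le\varepsilon(n+6)\le1+2/R+8\varepsilon$. Theorem 3(a) now yields

$$\varepsilon m\le\Big(1+\frac2R+8\varepsilon\Big)\Phi(h'+3\varepsilon)+4R^2\varepsilon h.\tag{9}$$

The right side is increasing in $h$. So (9) extends to unbounded sets by exhausting them with bounded ones.

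*Proof of Theorem 1(a).* Let $\eta=\sqrt{\varepsilon m}\le1/2$, and put $x=4R^2\varepsilon/\eta$ and $y=2/R+8\varepsilon$. We may assume $h\le\eta$ and $x<1$, since otherwise the desired bound is immediate. By (9),

$$h'+3\varepsilon\ge\eta\sqrt{\frac{1-x}{1+y}}\ge\eta\Big(1-x-\frac y2\Big).$$

Thus $h'\ge(1-1/R)\eta-(4R^2+5)\varepsilon$. Multiplying by $1-1/R$ gives $h\ge(1-2/R)\eta-6R^2\varepsilon$. ∎

*Proof of Theorem 1(b).* Take $R=\lceil\varepsilon^{-1/3}\rceil$. The function $\Phi$ is Lipschitz near $1/2$. So if $h\le1/2+\varepsilon$ and $\varepsilon$ is small, (9) gives $\varepsilon m\le1/4+C\varepsilon^{1/3}$ for an absolute constant $C$. Every larger $m$ therefore has $H(m)\ge1/2+\varepsilon$. ∎

*Proof of Theorem 1(c).* We let the sampler overshoot the ends of the period and fold it back. Fix $R\ge2$ and $\omega\in(0,1/4)$. Run Algorithm 1 with $\varepsilon'=(1-2\omega)\varepsilon$, obtaining positions $X_i'$, and set

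$$X_i=\Big\|\frac{X_i'-\omega}{1-2\omega}\Big\|.$$

This sampler satisfies U1 and U2. Its density lies between $1-2\omega$ and $2$, and it inherits R2. It meets $S$ whenever the original sampler meets

$$S'=\{i+\omega+(1-2\omega)x:\ i+x\in S,\ 0\le x<1\},$$

a set of measure $(1-2\omega)m$.

We may assume that $S$ is bounded, at the cost of replacing $m$ by $(1-o(1))m$. Let $h$ be the probability of meeting $S'$, and put $\eta=\sqrt{\varepsilon m}$. The hypotheses say that $\eta\to0$ and $\varepsilon=o(\eta)$. We may also assume $h\le2\eta$.

Apply (8) to $S'$. Every site of the resulting set $D$ has $d(y)\ge\omega n$. With $w=\omega n-1$ we have $w\to\infty$ and $k(D)/w\to0$. Theorem 3(b) gives, uniformly in $S$,

$$(1-2\omega)^2\eta^2\le\Big(1+\frac2R+o(1)\Big)\frac{(h'+2\varepsilon)^2}{2}+4R^2\varepsilon h.$$

It follows that

$$\liminf\frac{H(m)}{\sqrt{2\varepsilon m}}\ge\frac{(1-2\omega)(1-1/R)}{\sqrt{1+2/R}}.$$

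Let $\omega\to0$ and $R\to\infty$. Together with (1), this completes the proof of Theorem 1. ∎

## 3 The discrete version

### 3.1 Uniformity and randomness properties

Now let $1\le t_p<t$ be integers, and keep $\varepsilon=t_p/t$. A sampler chooses $a_i\in\{it,\dots,it+t-1\}$ subject to $|a_{i+1}-a_i-t|\le t_p$. In R1 and R2, probabilities replace densities. The sampler is unbiased if each frame is selected with probability $1/t$. The attacker chooses $M$ frames, and we define $H(M)$, $H_0(M)$ and $M^*$ as before.

### 3.2 Security statement and proof

**Theorem 4.**

(a) *For $1\le M\le t^2/(4t_p)$ and every integer $R\ge2$,*

$$\frac{(1-2/R)\sqrt{t_pM}-6R^2t_p}{t}\le H_0(M)\le\frac{\lceil\sqrt{t_pM}\,\rceil}{t}.$$

(b) *As $\varepsilon\to0$, we have $M^*=(1/4+O(\varepsilon^{1/3}))\,t^2/t_p$.*

(c) *If $M/t_p\to\infty$ and $t_pM/t^2\to0$, then $H(M)=(1+o(1))\sqrt{2t_pM}/t$.*

*The samplers achieving these bounds satisfy R1 and R2.*

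*Proof.* Replace each output $a_i$ of a continuous sampler from Section 2 by $\lfloor ta_i\rfloor$. Two numbers that differ by at most the integer $t_p$ have floors that differ by at most $t_p$. Also $X_i<1$ almost surely. So both uniformity properties hold. Integrating the density over a frame shows that R1, R2 and unbiasedness are preserved.

The rounded sampler meets a set $S$ of $M$ frames exactly when the continuous one meets $\bigcup_{j\in S}[j/t,(j+1)/t)$. This set has measure $M/t$, so all the detection guarantees carry over.

For the attacks, use the construction of Section 2.2 with $I$ consisting of $\ell$ consecutive positions. At an end of the period it gives $\sum_j(\ell-t_p|j|)_+\ge\ell^2/t_p$ frames. In the interior it gives $\sum_j(\ell-2t_p|j|)_+\ge\ell^2/(2t_p)$ frames.

For (a), take one end interval with $\ell=\lceil\sqrt{t_pM}\rceil$. For (b), take the less likely of the two end intervals with $\ell=\lfloor t/2\rfloor$. For (c), take the least likely of $\lfloor t/\ell\rfloor$ disjoint intervals with $\ell=\lceil\sqrt{2t_pM}\rceil$. ∎

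## 4 An example: hiding a clip from a jittered sampler

Suppose that one frame is sampled per second and that the gaps may vary by $10$ ms. The attacker edits $99$ consecutive seconds, using bursts of lengths

$$10,\ 20,\ \dots,\ 490,\ 500,\ 490,\ \dots,\ 20,\ 10\ \text{ms}.$$

The bursts are placed either all at the beginnings of these seconds or all at their ends. No admissible sequence of samples meets both versions. So against any sampler, one version hides $25$ seconds of video with probability at least one half.

Theorem 1(b) says that this attack is asymptotically optimal as the permitted variation shrinks. We have not optimized the error terms, and they are not small at $\varepsilon=0.01$.

For small $\varepsilon$, much more can be hidden from jittering with reflection. That sampler takes $X_0$ uniform and $X_i=\|X_{i-1}+v_i\|$, where the $v_i$ are independent with a common symmetric law on $[-\varepsilon,\varepsilon]$.

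**Theorem 5.** *For every such law and every $m>0$, some set of measure $m$ is detected by jittering with reflection with probability at most $3(\varepsilon^2m)^{1/3}$.*

*Proof.* Let $w=(\varepsilon^2m)^{1/3}$, which we may assume is less than $1$. Put $J=\lfloor m/w\rfloor$. The set $S=\bigcup_{i=0}^J(i,i+w)$ has measure at least $m$.

By symmetry, $(X_i)$ has the law of $(\|U+\xi_i\|)$, where $\xi_i=v_1+\dots+v_i$ and $U$ is an independent uniform variable on $[-1,1]$. Given $\xi$, detection requires $U$ to lie, modulo $2$, in an interval of length $2w+2\max_{i\le J}|\xi_i|$. Doob's $L^2$ maximal inequality gives

$$\mathrm P(A\cap S\ne\emptyset)\le w+\mathrm E\max_{i\le J}|\xi_i|\le w+2\varepsilon\sqrt J\le3w.$$

Take a subset of $S$ of measure $m$. ∎

At $m=1/(4\varepsilon)$, the worst-case detection probability of jittering with reflection therefore tends to $0$. That of jittering with momentum, with $R=\lceil\varepsilon^{-1/3}\rceil$, tends to the optimal value $1/2$. With even odds, the former lets an attacker hide a duration of at least $t^3/(216\,t_p^2)$.

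## 5 Conclusions

Under bounded irregularities, the duration that can be hidden with even odds is asymptotically $t^2/(4t_p)$. Up to this threshold, the optimal unbiased sampler detects a duration $M\gg t_p$ with worst-case probability asymptotic to $\sqrt{t_pM}/t$, and triangular attacks are extremal. Well below the threshold, oversampling the ends of each period gains a factor of $\sqrt2$, and diamond attacks show that no more can be gained.

We have not determined the exact values beyond the threshold, or the value over all samplers when $t_pM/t^2$ is a constant strictly between $0$ and $1/4$.
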